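# The exact exponential rate of the delay–uncertainty trade-off in discrete switched affine systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest time-varying parameter uncertainty $\varepsilon^*(d)$ under which a switched affine system can be kept in a bounded region when its switching input is delayed by $d$ steps. The affine terms are uncertain in every direction. For every system with $\varepsilon^*(0)>0$, we prove that $\varepsilon^*(d)^{1/d}$ converges to $1/\kappa$, where $\kappa$ is a minimax growth rate of the nominal system. A nominal predictor approaches this rate arbitrarily closely, and no causal controller improves on it. We then evaluate $\kappa$, in any dimension, for expanding modes with $\|A_i^{-1}\|+\|A_j^{-1}\|<1$ for $i\ne j$, a large enough region, and almost every choice of affine terms. It is the larger of two numbers: the least growth rate compatible with a data-rate inequality, and the growth rate along trajectories that leave the controller no choice. If every state of a viable set offers a choice, $\kappa$ depends only on the state matrices.

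## 1. Introduction

A switched affine system is controlled by selecting, at each instant, one of finitely many affine maps. Power converters are the standard application. In discrete time the state generally cannot be held at a point, so the aim is to confine it to a bounded set. Most designs choose a cycle with a Schur monodromy matrix and steer the state to the associated limit cycle (Egidio et al., 2020; Serieye et al., 2023).

When the model is exact, prediction removes a constant delay in the switching input (Portilla et al., 2024). Under uncertainty the prediction is no longer exact. Portilla, Albea and Seuret (2026) gave sufficient LMI conditions for a nominal predictor to succeed nonetheless, assuming a unit delay and a Schur cycle, and proposed longer delays as the next step. Their work raises three questions. How much uncertainty can be tolerated at delay $d$? Could another controller do much better than a nominal predictor? What happens without a Schur cycle, when feedback is indispensable?

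Related limits are known in other settings. Feedback entropy measures the data rate needed for invariance (Nair et al., 2004; Colonius and Kawan, 2009). Nakahira et al. (2015) obtained tight bounds involving delay and quantization for a scalar linear plant. There, the amplification of the prediction error is fixed by the plant. Here it depends on the switching sequence, which must confine the state and limit that amplification at the same time. For delay-free switched linear systems, Jungers and Mason (2017) studied the best decay rate under feedback, and Dettmann et al. (2020) bounded it by counting volumes.

This paper answers the three questions for the problem of keeping the state in a bounded region, with affine terms that are uncertain in every direction.

- Theorem 1 determines the exponential rate of the tolerable uncertainty for arbitrary modes, provided the delay-free problem is robustly solvable. Nominal prediction is optimal at this scale.
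- Corollary 1 shows that, unless Schur cycles already solve the problem in open loop, the tolerable uncertainty is $O(1/d)$.
- Theorem 2, the central result, evaluates the rate for expanding modes satisfying a norm condition, a large enough region, and almost all affine terms.

Theorem 2 uses the transversality method for self-affine sets (Falconer, 1988; Solomyak, 1998; Jordan et al., 2007). That method yields good switching sequences for almost every state. Robust control needs them for *every* state, because the uncertainty can select an exceptional one. The closest every-point results known to us concern digit frequencies of scalar $\beta$-expansions (Baker, 2020). We close this gap, in any dimension and without commutativity or conformality, by a moment-doubling argument (Lemma 7).

Section 2 states the problem. Section 3 treats general systems, and Section 4 evaluates the rate. Section 5 gives an example and Section 6 concludes.

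**Notation.** Vector and matrix norms are Euclidean. The interior, complement and Lebesgue measure of $X$ are $X^\circ$, $X^c$ and $\operatorname{vol}X$. We write $t^+=\max\{t,0\}$. A word $w=w_1\dots w_N$ over $\mathbb K=\{1,\dots,K\}$ has length $|w|=N$, and $uv$ denotes $u$ followed by $v$. Constants $C$ may change from line to line.

## 2. Problem formulation

### 2.1 Uncertain switched affine systems with an input delay

Consider
$$
x_{k+1}=(A_{\sigma_k}+\Delta A_k)x_k+B_{\sigma_k}+\Delta B_k,\qquad \|\Delta A_k\|\le\varepsilon,\quad |\Delta B_k|\le\varepsilon, \tag{1}
$$
with $x_k\in\mathbb R^n$ and $\sigma_k\in\mathbb K$. The nominal pairs $(A_j,B_j)$ are known. The perturbations are unknown and may vary arbitrarily in time.

A *controller with delay $d$* is any rule that makes $\sigma_k$ a function of $x_0,\dots,x_{(k-d)^+}$. In particular, the initial input buffer is filled with knowledge of $x_0$.

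Fix a bounded open region $Q$ of diameter $2R$ and a nonempty compact set $X_0\subset Q$.

**Definition 1 (Robustness margin).** The pair $(\varepsilon,d)$ is *feasible* if some controller with delay $d$ keeps in $Q$ every solution of (1) that starts in $X_0$. The margin $\varepsilon^*(d)$ is the supremum of the feasible $\varepsilon>0$, or $0$ if there is none.

**Remark 1.** Our upper bounds on $\varepsilon^*$ use only $\Delta B_k$, and our lower bounds remain valid for smaller uncertainty sets. The results therefore hold, up to constant factors in $\varepsilon$, for polytopic uncertainty $[\Delta A_k,\Delta B_k]\in\varepsilon\mathcal P$ whenever $\mathcal P$ contains $[0,\Delta B]$ for all small $\Delta B$.

### 2.2 Viable sets and their growth rates

Put $\Phi_j(x)=A_jx+B_j$ and $a=\max\{1,\|A_1\|,\dots,\|A_K\|\}$. For a word $w$ of length $N$, let
$$
\Phi_w=\Phi_{w_N}\circ\dots\circ\Phi_{w_1},\qquad A_w=A_{w_N}\cdots A_{w_1}.
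$$
Along a switching sequence, $\Phi_{[i,k)}$ and $A_{[i,k)}$ refer to the word $\sigma_i\dots\sigma_{k-1}$.

**Definition 2 (Viable set).** Let $X$ be compact, with $X_0\subset X\subset Q$. A nonempty word $w$ *returns* $x\in X$ if $\Phi_w(x)\in X^\circ$ and all intermediate nominal states lie in $Q$. The set $X$ is *viable* if each of its points is returned by a word of length one.

For a viable set $X$, define
$$
\gamma(X)=\lim_{N\to\infty}\Big(\max_{x\in X}\ \min_{|w|=N,\ w\text{ returns }x}\|A_w\|\Big)^{1/N}.
$$
Returning words can be concatenated, so the bracket is submultiplicative in $N$ and the limit exists. Set
$$
\kappa=\max\Big\{1,\ \inf_{X\text{ viable}}\gamma(X)\Big\}. \tag{2}
$$
This number involves neither the delay nor the uncertainty.

### 2.3 Control objectives

We have three aims:

- to design a nominal predictor that tolerates uncertainty of order $r^{-d}$, for any $r>\kappa$;
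- to prove that no controller tolerates more than $R\kappa^{-d}$;
- to express $\kappa$ in terms of the matrices $A_j$.

## 3. Robust predictive control and its optimality

### 3.1 The predictor and its error

Let $X$ be viable and $r>\max\{1,\gamma(X)\}$. Choose $N$ such that every point of $X$ is returned by a word in
$$
W=\{w\in\mathbb K^N:\|A_w\|\le r^N\}.
$$
For $w\in W$, define the clearance
$$
V_w(z)=\min\Big\{\operatorname{dist}(\Phi_w(z),X^c),\ \min_{0\le i\le N}\operatorname{dist}(\Phi_{w_1\dots w_i}(z),Q^c)\Big\}.
$$
By continuity and compactness, $\eta=\min_{z\in X}\max_{w\in W}V_w(z)$ is positive.

With $k_m=(mN-d)^+$, the predictor and the switching law are
$$
z_m=\Phi_{[k_m,mN)}(x_{k_m}),\qquad \sigma_{mN}\dots\sigma_{(m+1)N-1}\in\operatorname*{argmax}_{w\in W}V_w(z_m). \tag{3}
$$
This is a controller with delay $d$. The set $W$ and the functions $V_w$ do not depend on $d$.

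**Lemma 1.** There is $c>0$ such that, for every $d$, law (3) keeps the state in $Q$ whenever $\varepsilon\le c\,r^{-d}/(d+1)$.

*Proof.* Write $\omega_i=\Delta A_ix_i+\Delta B_i$. If $x_i\in Q$, then $|\omega_i|\le C_Q\varepsilon$, where $C_Q=1+\sup_{x\in Q}|x|$. For $mN\le k\le(m+1)N$,
$$
x_k-\Phi_{[mN,k)}(z_m)=\sum_{i=k_m}^{k-1}A_{[i+1,k)}\,\omega_i,
$$
and
$$
z_{m+1}-\Phi_{[mN,(m+1)N)}(z_m)=\sum_{i=k_m}^{k_{m+1}-1}A_{[i+1,(m+1)N)}\,\omega_i .
$$
The switching sequence is a concatenation of words of $W$, so $\|A_{[i,k)}\|\le a^{2N}r^{k-i}$. As long as the earlier states lie in $Q$, both sums have norm at most
$$
C_Q\,\varepsilon\,a^{2N}(d+N)r^{d+N}.
$$
This is less than $\eta$ if $c$ is small.

Now $z_0=x_0\in X$. If $z_m\in X$, the selected word has clearance at least $\eta$. The first identity then gives $x_k\in Q$ successively throughout the block, and the second gives $z_{m+1}\in X$. Induction completes the proof. ∎

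### 3.2 A constraint on every controller

**Lemma 2.** Suppose that a controller makes $(\varepsilon,d)$ feasible. Along each closed-loop trajectory, for every $t\ge1$ and every unit vector $\xi$,
$$
\varepsilon\sum_{j=0}^{\min\{d,t-1\}}\big|A_{[t-j,t)}^\top\xi\big|\le R. \tag{4}
$$

*Proof.* Put $t_0=(t-1-d)^+$. The modes up to $\sigma_{t-1}$ are determined by $x_0,\dots,x_{t_0}$. They are therefore unchanged if we alter the perturbations at times $t_0,\dots,t-1$.

At those times take $\Delta A=0$, and take $\Delta B_{t-1-j}$ of norm $\varepsilon$ in the direction of $A_{[t-j,t)}^\top\xi$. Then repeat with all signs reversed. The two resulting values of $\xi^\top x_t$ differ by twice the left side of (4), and both states lie in $Q$. ∎

### 3.3 First main result

**Theorem 1.** A viable set exists if and only if $\varepsilon^*(0)>0$. In that case, for every $r>\kappa$ there is $c>0$ such that
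$$
c\,r^{-d}\le\varepsilon^*(d)\le R\,\kappa^{-d}\qquad\text{for all }d\ge0, \tag{5}
$$
and the lower bound is achieved by a law of the form (3). In particular, $\varepsilon^*(d)^{1/d}\to1/\kappa$.

*Proof.* If a viable set exists, Lemma 1, applied with a rate strictly between $\kappa$ and $r$, gives the lower bound.

Conversely, let $(\varepsilon,d)$ be feasible with $\varepsilon>0$. Let $\mathcal R\subset Q$ be the set of all states visited by closed-loop trajectories. Let $X$ be the union of $X_0$ and the closure of
$$
\{y:\text{the closed ball of radius }\varepsilon/2\text{ about }y\text{ lies in }\mathcal R\}.
$$
Then $X$ is compact and $X_0\subset X\subset\mathcal R$.

Take $x\in X$ and a trajectory that reaches it, and continue that trajectory with zero perturbations. Each later state is the centre of a closed $\varepsilon$-ball in $\mathcal R$, because the preceding $\Delta B$ could have been arbitrary. All later states thus lie in $X^\circ$. Hence $X$ is viable, and every initial segment of the continuation returns $x$.

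By (4), $\varepsilon\le R$, which settles $d=0$. For $d\ge1$, (4) bounds by $R/\varepsilon$ every product of at most $d$ consecutive factors starting at a positive time. The returning word of length $N$ therefore has norm at most $a(R/\varepsilon)^{\lceil N/d\rceil}$. It follows that $\kappa\le(R/\varepsilon)^{1/d}$. ∎

When $\kappa>1$, the largest feasible delay is consequently asymptotic to $\log(1/\varepsilon)/\log\kappa$ as $\varepsilon\to0$. The next statement shows where the Schur cycles of earlier designs fit.

**Corollary 1.** Either $\varepsilon^*(d)\le nR/d$ for all $d\ge1$, or $\inf_d\varepsilon^*(d)>0$. The second case occurs if and only if, from each $x_0\in X_0$, an eventually periodic switching sequence with Schur monodromy keeps the nominal trajectory in a compact subset of $Q$.

*Proof.* The transition matrices of such a sequence decay uniformly and exponentially. Used in open loop, it therefore tolerates small perturbations and small changes of $x_0$. Finitely many such sequences serve all of $X_0$, so $\inf_d\varepsilon^*(d)>0$.

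It remains to construct these sequences from a feasible pair with $\vartheta=nR/(\varepsilon d)<1$. Follow the unperturbed closed-loop trajectory from $x_0$. Summing (4) over an orthonormal basis shows that each $t>d$ has some $j\in\{1,\dots,d\}$ with $\|A_{[t-j,t)}\|\le\vartheta$. Iterating backwards gives
$$
\|A_{[k,l)}\|\le C\vartheta^{(l-k)/d}.
$$
The trajectory is bounded, so there are $1\le k<l$ with $\|A_{[k,l)}\|\le1/2$ and $2C|x_l-x_k|<\varepsilon/2$.

From time $k$, repeat $\sigma_k\dots\sigma_{l-1}$ forever. Each period starts within $2|x_l-x_k|$ of $x_k$. The new trajectory thus stays within $\varepsilon/2$ of $\{x_k,\dots,x_l\}$, and the closed $\varepsilon$-balls about these points lie in $Q$. ∎

## 4. Evaluation of the rate

### 4.1 Expanding modes and two obstructions

**Assumption 1.** There are $K\ge2$ modes, the matrices $A_j$ are invertible, and the numbers $q_j=\|A_j^{-1}\|$ satisfy $q_i+q_j<1$ for all $i\ne j$.

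This is the usual transversality hypothesis for self-affine sets (Bárány et al., 2023). It excludes Schur cycles, so confinement relies entirely on feedback. Put
$$
q=\max_jq_j,\qquad f_w=\Phi_w^{-1}=f_{w_1}\circ\dots\circ f_{w_N},\qquad J_w=|\det A_w|^{-1}.
$$
Let $\mathcal B$ be the closed ball about the origin of radius $\max_jq_j|B_j|/(1-q_j)$. Each $f_j$ maps $\mathcal B$, and every larger concentric ball, into itself. Nominal trajectories starting outside $\mathcal B$ diverge, so every viable set lies in $\mathcal B$.

Throughout this section, Assumption 1 holds and $\mathcal B\subset Q$. Staying in $Q$ is then the same requirement as staying bounded. Moreover, $w$ returns $x\in X$ exactly when $x\in f_w(X^\circ)$, since the intermediate states automatically lie in $\mathcal B$.

A word $w$ can return at most a fraction $J_w$ of $X$, so a controller needs many words. This is the first obstruction. The second is that some states may leave no choice.

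**Definition 3.** The *entropy rate* of the matrices is
$$
\kappa_{\rm e}=\inf\{r:\ S_N(r)>1\text{ for some }N\ge1\},\qquad S_N(r)=\sum_{|w|=N,\ \|A_w\|\le r^N}J_w . \tag{6}
$$
A word is *forced* in a viable set $X$ if it is the only word of its length that returns some point of $X$. The *forced rate* is
$$
\kappa_{\rm f}(X)=\limsup_{N\to\infty}\ \max\{\|A_w\|^{1/N}:\ |w|=N,\ w\text{ forced}\},
$$
with $\max\emptyset=0$.

We regard $B=(B_1,\dots,B_K)\in\mathbb R^{nK}$ as a parameter. In the lemmas below, $B$ ranges over a fixed ball $P$, and $Y$ is a closed ball about the origin that contains $\mathcal B$ for every $B\in P$. The first lemma is a form of the Falconer–Solomyak estimate.

**Lemma 3.** There is a constant $C$ with the following property. Let $v$ and $v'$ begin with $pi$ and $pj$, where $p$ is a possibly empty word and $i\ne j$ are letters. Then, for every Borel set $\Omega\subset\mathbb R^n$,
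$$
\operatorname{vol}\{B\in P:\ f_v(0)-f_{v'}(0)\in\Omega\}\le C\operatorname{vol}(\Omega)/J_p .
$$

*Proof.* The prefix $p$ multiplies the difference by $A_p^{-1}$, so we may assume that it is empty. The map $\mathcal L(B)=f_v(0)-f_{v'}(0)$ is linear.

Given $z\in\mathbb R^n$, take $B_i=-(1-q_i)A_iz$, $B_j=(1-q_j)A_jz$, and all other affine terms zero. Every inverse map then preserves the ball of radius $|z|$. Hence
$$
|\mathcal L(B)-(2-q_i-q_j)z|\le(q_i+q_j)|z|.
$$
Thus $|\mathcal L(B)|\ge2(1-q_i-q_j)|z|$, while $|B|\le2a|z|$. All $n$ singular values of $\mathcal L$ are therefore at least $(1-q_i-q_j)/a$. Fubini's theorem gives the claim. ∎

### 4.2 Weighted covers

Fix a viable set $X$. A *cover* is a finitely supported function $\mu\ge0$ on nonempty words such that
$$
\sum_{w\text{ returns }x}\mu(w)\ge1\qquad\text{for every }x\in X.
$$
For $s,\lambda>0$, define
$$
Z(\mu;s,\lambda)=\sum_w\mu(w)J_w\Big(\frac{\|A_w\|}{\lambda^{|w|}}\Big)^s,\qquad
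\lambda(s)=\inf\{\lambda:\ Z(\mu;s,\lambda)<1\text{ for some cover }\mu\}.
$$
The number $\lambda(s)$ is finite. Small values of $s$ will describe typical states, and large values the worst state.

The concatenation $(\mu*\nu)(w)=\sum_{uv=w}\mu(u)\nu(v)$ of two covers is a cover, and $Z$ is submultiplicative under concatenation. Note also that $Z(\mu;s,\lambda)$ depends neither on $B$ nor on $X$.

The sets $f_w(Y)$ may be very eccentric. A bounded-distortion argument nevertheless gives covers of bounded overlap.

**Lemma 4.** Let $\mathcal V$ be a set of words of a common length such that every point of $X$ is returned by one of them. There is $C_0$ such that, for every $L\ge1$, some cover $\mu$ supported on $\mathcal V^L$ satisfies $\sum_w\mu(w)\mathbf 1_{f_w(Y)}\le C_0$ on $\mathbb R^n$. In particular, for every $I\subset\mathcal V^L$,
$$
\operatorname{vol}(Y)\sum_{w\in I}\mu(w)J_w\le C_0\operatorname{vol}\Big(\bigcup_{w\in I}f_w(Y)\Big). \tag{7}
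$$

*Proof.* Choose Lipschitz functions $\alpha_v\ge0$, $v\in\mathcal V$, that vanish outside $f_v(X^\circ)$, with $\sum_v\alpha_v\le1$ everywhere and equality on $X$. For $w=v_1\dots v_L$, put
$$
\alpha_w(x)=\prod_{k=1}^L\alpha_{v_k}\big(\Phi_{v_1\dots v_{k-1}}(x)\big),\qquad \mu(w)=\sup_x\alpha_w(x).
$$
The functions $\alpha_w$ vanish outside $f_w(X^\circ)$ and sum to one on $X$. Hence $\mu$ is a cover.

The image of $f_w(Y)$ under $\Phi_{v_1\dots v_{k-1}}$ has diameter at most $q^{L-k}\operatorname{diam}Y$. So, for some constant $\Lambda$ and all $x$,
$$
\mu(w)\mathbf 1_{f_w(Y)}(x)\le\prod_{k=1}^L\Big(\alpha_{v_k}\big(\Phi_{v_1\dots v_{k-1}}(x)\big)+\Lambda q^{L-k}\Big).
$$
Sum over $v_L$, then over $v_{L-1}$, and so on. The result is at most
$$
\prod_{k=1}^L\big(1+\Lambda q^{L-k}\,\#\mathcal V\big)\le\exp\big(\Lambda\,\#\mathcal V/(1-q)\big)=:C_0.
$$
Integration gives (7). ∎

### 4.3 Typical states

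**Lemma 5.** For almost every $B\in P$, the following holds for every viable $X$, every $r>\kappa_{\rm e}$ and every closed ball $D\subset X^\circ$ of positive radius. Let $G_T$ be the set of points $x$ for which some word $w$ satisfies
$$
T/2\le|w|\le T,\qquad\|A_w\|\le r^{|w|},\qquad\Phi_w(x)\in D.
$$
Then $\operatorname{vol}(X\setminus G_T)\to0$ as $T\to\infty$.

*Proof. Step 1: positive volume.* This step is a standard second-moment argument; compare Jordan et al. (2007). Let $\mathcal E$ be a set of words of a common length with $S=\sum_{e\in\mathcal E}J_e>1$. Its attractor is the decreasing intersection
$$
G=\bigcap_k\bigcup_{w\in\mathcal E^k}f_w(Y),
$$
and satisfies $G=\bigcup_{e\in\mathcal E}f_e(G)$.

Put $g_k=S^{-k}\sum_{w\in\mathcal E^k}\mathbf 1_{f_w(Y)}$, so that $\int g_k=\operatorname{vol}Y$. Let $w\ne w'$ in $\mathcal E^k$ have longest common prefix $p$. The volume of $f_w(Y)\cap f_{w'}(Y)$ is a function of $f_w(0)-f_{w'}(0)$ whose integral over $\mathbb R^n$ is $J_wJ_{w'}(\operatorname{vol}Y)^2$. Lemma 3 gives
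$$
\int_P\operatorname{vol}\big(f_w(Y)\cap f_{w'}(Y)\big)\,dB\le CJ_wJ_{w'}/J_p .
$$
Pairs that share exactly $i$ initial blocks of $\mathcal E$ thus contribute at most $CS^iS^{2(k-i)}$ in total, with $C$ depending on $\mathcal E$. This also holds for the diagonal $i=k$. Consequently
$$
\int_P\int g_k^2\,dx\,dB\le C\sum_{i\ge0}S^{-i}<\infty .
$$
By Fatou's lemma, $\liminf_k\int g_k^2<\infty$ for almost every $B$. By Cauchy–Schwarz, the support of $g_k$ has volume at least $(\operatorname{vol}Y)^2/\int g_k^2$. Hence $\operatorname{vol}G>0$. There are countably many sets $\mathcal E$, and we discard all the corresponding null sets of parameters.

*Step 2: choice of $\mathcal E$.* Take $r_0<r'<r$ and $N$ with $S_N(r_0)>1$. The centre of $D$ is returned by arbitrarily long words, so some word $u$ has $f_u(Y)\subset D$. Let
$$
\mathcal E=\{uw:\ |w|=jN,\ \|A_w\|\le r_0^{jN}\}.
$$
Since $S_{jN}(r_0)\ge S_N(r_0)^j$, a large $j$ gives both $\sum_{e\in\mathcal E}J_e>1$ and $\|A_e\|\le(r')^{|e|}$ for all $e\in\mathcal E$. The attractor $G$ has positive volume and lies in $D$.

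Let $\Gamma=\bigcup_vf_v(G)$, the union being over all words. A point of $f_v(G)$ is sent into $G$ by a word $ve_1\dots e_i$ with $e_1,\dots,e_i\in\mathcal E$, for every $i$. It therefore belongs to $G_T$ for all large $T$. It remains to show that $X\setminus\Gamma$ is null.

*Step 3: full volume.* Let $F\subset X\setminus\Gamma$ be compact. Apply Lemma 4 with $\mathcal V=\mathbb K$, and let $I$ consist of the words of length $L$ for which $f_w(Y)$ meets $F$. Then
$$
\operatorname{vol}F\le\operatorname{vol}(Y)\sum_{w\in I}\mu(w)J_w
=\frac{\operatorname{vol}Y}{\operatorname{vol}G}\sum_{w\in I}\mu(w)\operatorname{vol}f_w(G)
\le C\operatorname{vol}\Big(\bigcup_{w\in I}f_w(G)\Big).
$$
The last union is disjoint from $F$ and lies within distance $q^L\operatorname{diam}Y$ of it. Its volume tends to zero, so $\operatorname{vol}F=0$. ∎

**Lemma 6.** Let $B$ be as in Lemma 5 and let $X$ be viable. If $\kappa_{\rm e}<\gamma(X)$, then $\lambda(s)<\gamma(X)$ for some rational $s>0$.

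*Proof.* Fix an integer $h\ge1$ with $aq^h<1$, and put $\theta=1/(2h+3)$. Choose $r$, $r_1$ and $\lambda$ with
$$
\kappa_{\rm e}<r<\gamma(X)<r_1,\qquad\lambda_0:=r^\theta r_1^{1-\theta}<\lambda<\gamma(X).
$$
For some $\ell$, the set $\mathcal V=\{v\in\mathbb K^\ell:\|A_v\|\le r_1^\ell\}$ satisfies the hypothesis of Lemma 4. For a large integer $T$, take $L$ with $hT\le\ell L\le(h+1)T$, and let $\mu$ be the resulting cover on $\mathcal V^L$.

Fix a closed ball $D\subset X^\circ$ of positive radius, and $c_1>0$ with $\sqrt n\,c_1<\operatorname{dist}(D,X^c)$. Consider the cubes $E$ of a grid of side $c_1a^{-T}$ that meet $X$. There are two kinds.

1. If $E$ meets $G_T$, let $w_E$ be the word supplied by a point of $E\cap G_T$. The choice of side ensures $\Phi_{w_E}(E)\subset X^\circ$.
2. Otherwise, let $w_E$ be the empty word.

For each $E$ and each $v\in\mathcal V^L$ such that $f_{w_Ev}(Y)$ meets $E$, place mass $\mu(v)$ on the word $w_Ev$. Since $\Phi_{w_E}(E\cap X)\subset X$, these masses add up to a cover $\nu$.

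For large $T$, the sets $f_{w_Ev}(Y)$ have diameter less than the side of $E$, because $aq^h<1$. They lie in the concentric cube of triple side. Applying (7) to their images under $\Phi_{w_E}$ gives
$$
\sum_v\mu(v)J_{w_Ev}\le C\operatorname{vol}E,
$$
where the sum is over the words selected for $E$, and $C$ is independent of $T$.

Cubes of the first kind have bounded total volume. In their words, $w_E$ makes up at least a fraction $\theta$ of the length, so $\|A_{w_Ev}\|\le\lambda_0^{|w_Ev|}$. Also $|w_Ev|\ge T$.

Cubes of the second kind avoid $G_T$ and lie in a shrinking neighbourhood of $X$. By Lemma 5, their total volume $\delta_T$ tends to zero.

Taking $s=\tau/T$, we obtain
$$
Z(\nu;s,\lambda)\le C(\lambda_0/\lambda)^\tau+C\,\delta_T\,(r_1/\lambda)^{(h+1)\tau}.
$$
Choose the integer $\tau$ so that the first term is below $1/2$. Then choose $T$ so that the second is too. ∎

### 4.4 From typical states to all states

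A state with two returning words can use the cheaper of two continuations. Transversality makes the two continuations behave, on average over $B$, as though they were independent. The inequality $\min\{y,y'\}^{2s}\le y^s(y')^s$ then doubles the moment under control.

**Lemma 7 (Moment doubling).** For almost every $B\in P$, every viable $X$ and every rational $s>0$,
$$
\lambda(2s)\le\max\{\lambda(s),\kappa_{\rm f}(X)\}.
$$

*Proof.* Suppose that the inequality fails for some $B$, $X$ and $s$. We show that $B$ belongs to one of countably many null sets.

*Step 1: choice of data.* Take a rational $\lambda_1$ with $\max\{\lambda(s),\kappa_{\rm f}(X)\}<\lambda_1<\lambda(2s)$. Take a cover $\mu$ with $\zeta=Z(\mu;s,\lambda_1)<1$, and let $\ell$ be its largest word length. Next choose, in this order, an integer $h$, rationals $\lambda_2,\lambda_3$ with $\lambda_1<\lambda_2<\lambda(2s)<\lambda_3$, and a cover $\nu$, such that
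$$
a^\ell q^h<1,\qquad\zeta^2(\lambda_3/\lambda_2)^{2sh}<1,\qquad Z(\nu;2s,\lambda_3)<1. \tag{8}
$$
Rounding upwards, we may assume that $\mu$ and $\nu$ take rational values.

Let $\mu_L$ be the $L$-fold concatenation of $\mu$. Define $\nu_L$ by starting from $\nu$ and repeatedly replacing each word $v$ shorter than $hL$ by its extensions $vv'$, with the mass multiplied by $\nu(v')$. Each replacement preserves the covering property and does not increase $Z(\cdot\,;2s,\lambda_3)$. The final lengths lie between $hL$ and $hL+C$. Hence
$$
Z(\mu_L;s,\lambda_2)\le\zeta^L,\qquad Z(\nu_L;2s,\lambda_2)\le C(\lambda_3/\lambda_2)^{2shL}. \tag{9}
$$

Write $\beta(w)=\|A_w\|/\lambda_2^{|w|}$. A forced word of length $N$ has mass at least one in every cover supported on $\mathbb K^N$. By (7) with $\mathcal V=\mathbb K$, the sum of $J_w$ over these words is bounded independently of $N$. Since $\kappa_{\rm f}(X)<\lambda_1<\lambda_2$, we can fix $N$ such that
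$$
\sum_{|w|=N,\ w\text{ forced}}J_w\,\beta(w)^{2s}<\tfrac12. \tag{10}
$$

*Step 2: a new cover.* Consider tuples $(u,w,u',w',v)$ with $u\ne u'$ in $\mathbb K^N$, with $w,w'$ in the support of $\mu_L$, and with $v$ in the support of $\nu_L$. Call a tuple *active* if
$$
\beta(w)\le\beta(w')\qquad\text{and}\qquad f_{uwv}(Y)\cap f_{u'w'}(Y)\ne\emptyset .
$$
For each active tuple, place mass $\mu_L(w)\mu_L(w')\nu_L(v)$ on the word $uwv$. Also place mass one on each forced word of length $N$.

These masses form a cover. Indeed, let $x\in X$. If only one word of length $N$ returns $x$, that word is forced. Otherwise fix two such words $u\ne u'$. The pairs $(w,w')$ in which $w$ returns $\Phi_u(x)$ and $w'$ returns $\Phi_{u'}(x)$ have total product mass at least one.

For each such pair, exchange $(u,w)$ and $(u',w')$ if necessary so that $\beta(w)\le\beta(w')$. The words $v$ returning $\Phi_{uw}(x)$ have total $\nu_L$-mass at least one. Each gives an active tuple, because $x$ lies in the intersection, and $uwv$ returns $x$. Distinct pairs give distinct tuples, so the total mass returning $x$ is at least one.

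*Step 3: averaging over the affine terms.* Let $\Xi_L(B)$ be the contribution of the active tuples to $Z(\cdot\,;2s,\lambda_2)$. For an active tuple,
$$
\beta(uwv)^{2s}\le C\,\beta(w)^s\beta(w')^s\beta(v)^{2s}.
$$
Now hold the words and masses fixed, and let $B$ vary over $P$. Only the intersection condition depends on $B$.

For large $L$, (8) gives
$$
\|A_{u'w'}A_{uwv}^{-1}\|\le a^{N+\ell L}q^{hL}\le1,
$$
so that $A_{uwv}^{-1}Y\subset A_{u'w'}^{-1}Y$. This inclusion is the reason for appending $v$. The intersection condition now implies
$$
f_{uwv}(0)-f_{u'w'}(0)\in2A_{u'w'}^{-1}Y .
$$
The two words differ within their first $N$ letters. By Lemma 3, this event has measure at most $CJ_{w'}$ in $P$. Summing over tuples and using (9),
$$
\int_P\Xi_L\,dB\le C\,Z(\mu_L;s,\lambda_2)^2\,Z(\nu_L;2s,\lambda_2)\le C\big(\zeta^2(\lambda_3/\lambda_2)^{2sh}\big)^L,
$$
with $C$ independent of $L$. The right side is summable by (8). Hence $\Xi_L(B)\to0$ outside a null set.

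*Step 4: one null set for all viable sets.* The functions $\Xi_L$ are determined by the data $(\mu,\nu,s,\lambda_1,\lambda_2,\lambda_3,h,N)$, which range over a countable set. Step 3 uses only numerical inequalities between these data, which involve neither $B$ nor $X$. It does not use the covering property.

Discard the null sets of all data satisfying those inequalities. If the original $B$ remains, then $\Xi_L(B)<1/2$ for large $L$. By (10), the cover of Step 2 has $Z(\cdot\,;2s,\lambda_2)<1$. This contradicts $\lambda_2<\lambda(2s)$. ∎

### 4.5 Second main result

**Theorem 2.** Let Assumption 1 hold. There is a Lebesgue null set $\mathcal N\subset\mathbb R^{nK}$, depending only on $A_1,\dots,A_K$, with the following property. If $B\notin\mathcal N$, $\mathcal B\subset Q$ and $\varepsilon^*(0)>0$, then every viable set satisfies
$$
\gamma(X)=\max\{\kappa_{\rm e},\kappa_{\rm f}(X)\}.
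$$
Consequently,
$$
\lim_{d\to\infty}\varepsilon^*(d)^{-1/d}=\max\Big\{\kappa_{\rm e},\ \inf_{X\text{ viable}}\kappa_{\rm f}(X)\Big\}. \tag{11}
$$
If, in addition, there are a viable set and an integer $N$ such that every point of the set is returned by two distinct words of length $N$, then this limit equals $\kappa_{\rm e}$.

*Proof.* Let $\mathcal N$ be the union of the null sets of Lemmas 5 and 7 over a sequence of balls $P$ exhausting $\mathbb R^{nK}$. Fix a viable set $X$.

*Lower bound.* The inequality $\gamma(X)\ge\kappa_{\rm f}(X)$ follows from the definitions.

Let $r>\gamma(X)$. For some $N$, the sets $f_w(X^\circ)$ with $|w|=N$ and $\|A_w\|\le r^N$ cover $X$. By compactness, they still do so when $X^\circ$ is replaced by a suitable compact set $X'\subset X^\circ$. Thus
$$
S_N(r)\ge\operatorname{vol}X/\operatorname{vol}X'>1,
$$
and $\gamma(X)\ge\kappa_{\rm e}$. This volume count is of the kind used in data-rate theorems and by Dettmann et al. (2020).

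*Upper bound.* We first prove that
$$
\gamma(X)\le\lambda(s)\,(2Ka^n)^{1/s}\qquad\text{for every }s>0. \tag{12}
$$
Let $\mu$ be a cover with $Z(\mu;s,\lambda)<1$. The numbers $(2K)^{-|w|}$ sum to one over all nonempty words. Each $x\in X$ is therefore returned by a word with $\mu(w)\ge(2K)^{-|w|}$.

The term of this word in $Z$ is less than one, and $J_w\ge a^{-n|w|}$. Hence
$$
\|A_w\|\le\big(\lambda(2Ka^n)^{1/s}\big)^{|w|}.
$$
These words have bounded length. Concatenating them, and adding a bounded number of one-letter returns to reach any prescribed length, proves (12).

Suppose now that $\gamma(X)>\max\{\kappa_{\rm e},\kappa_{\rm f}(X)\}$. Lemma 6 gives a rational $s$ with $\lambda(s)<\gamma(X)$. By Lemma 7 and induction,
$$
\lambda(2^is)\le\max\{\lambda(s),\kappa_{\rm f}(X)\}<\gamma(X)\qquad\text{for all }i\ge0.
$$
This contradicts (12) as $i\to\infty$.

Formula (11) follows from Theorem 1, since $\kappa_{\rm e}\ge1/q>1$. Under the additional hypothesis, no word of length $N$ or more is forced in that set, so its forced rate is zero. ∎

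For conformal modes, (6) reduces to a convex program.

**Corollary 2.** Let $A_j=a_jO_j$, with $O_j$ orthogonal, $a_j>1$ and $\sum_ja_j^{-n}>1$. For a probability vector $p$, put $\chi(p)=\sum_jp_j\log a_j$ and $H(p)=-\sum_jp_j\log p_j$. Then
$$
\log\kappa_{\rm e}=\min\{\chi(p):\ H(p)\ge n\chi(p)\}. \tag{13}
$$

*Proof.* Suppose that $S_N(r)>1$. Give each word counted in (6) the probability $J_w/S_N(r)$, and let $p$ be the mean letter frequency. Then $\chi(p)\le\log r$. The entropy of this distribution on words equals $nN\chi(p)+\log S_N(r)$ and is at most $NH(p)$. So $p$ satisfies the constraint.

Conversely, let $p$ be rational with $H(p)>n\chi(p)$. For suitable large $N$, there are $e^{NH(p)-o(N)}$ words with frequencies $p$. Hence $S_N(e^{\chi(p)})>1$. Such vectors $p$ are dense in the constraint set, because $H-n\chi$ is concave and is positive at $p_j\propto a_j^{-n}$. ∎

In words, the best controller minimizes the Lyapunov exponent, subject to its switching signal carrying enough entropy to offset the growth of volume.

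**Remark 2.** Common stable directions can be added. Suppose that
$$
A_j=\begin{bmatrix}F_j&G_j\\0&U_j\end{bmatrix},\qquad\|F_j\|<1,
$$
where the $U_j$ satisfy Assumption 1. For large enough $Q$, the rate $\kappa$ equals that of the lower subsystem. Indeed, viable sets project to viable sets, and $\|U_w\|\le\|A_w\|$. Conversely, the product of a large ball and a viable set of the subsystem is viable. Along concatenations of words of length $N$ with $\|U_w\|\le r^N$ and $r>1$, the full products of length $k$ have norm $O(r^k)$.

## 5. Illustrative example

Take $n=1$, $X_0=[-1,1]$ and $Q=(-2,2)$. There is one slow mode, $x\mapsto1.5x+0.5$, and there are ten fast modes, $x\mapsto4x+B_j$. Assumption 1 holds because $2/3+1/4<1$. No cycle is Schur, so designs based on stable limit cycles do not apply.

By concavity, we may give the fast modes equal weights in (13). Their total frequency $p$ is the smallest solution of
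$$
-p\log p-(1-p)\log(1-p)+p\log10=(1-p)\log1.5+p\log4 .
$$
This gives $p\approx0.086$ and $\kappa_{\rm e}\approx1.63$.

**The entropy rate decides.** Let the fast affine terms be
$$
\pm0.45,\quad\pm1.35,\quad\pm2.25,\quad\pm3.15,\quad\pm4.05 .
$$
Every point of $[-1,1]$ is returned by two fast modes, and this persists under small changes of $B$. For almost every nearby $B$, Theorem 2 gives $\varepsilon^*(d)=\kappa_{\rm e}^{-d+o(d)}$.

A controller restricted to the fast modes has rate $4$. Optimal use of the slow mode therefore multiplies the largest feasible delay, as $\varepsilon\to0$, by $\log4/\log\kappa_{\rm e}\approx2.83$. No controller reaches the rate $1.5$ of the slow mode itself.

**The forced rate decides.** Keep the same matrices, and let the fast affine terms be $0$, $\pm1.6$, $-3.3$ and six copies of $3.3$. The interval $[-1,1]$ is still viable, and $\mathcal B=[-1.1,1.1]$. The point $8/15$ is fixed by $x\mapsto4x-1.6$, while every other mode sends it outside $\mathcal B$. Hence $\kappa=4$, and the same holds for all nearby $B$. Both terms of (11) are thus needed on sets of positive measure.

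The exceptional set in Theorem 2 cannot be removed either. Adding an exact copy of a fast mode to a generic system of the first kind lowers $\kappa_{\rm e}$, but leaves $\varepsilon^*(d)$ unchanged.

## 6. Conclusions

For any switched affine system that can be robustly confined to a bounded region without delay, the tolerable uncertainty at delay $d$ is $\kappa^{-d+o(d)}$. Nominal prediction approaches this rate arbitrarily closely. Under Assumption 1, for a large enough region and almost all affine terms, the only obstructions are the data rate of the switching signal and forced trajectories.

These results concern confinement rather than global convergence, and the proof of Theorem 2 does not bound the word length needed by a near-optimal controller. We have not evaluated $\kappa$ for general saddle-type modes, or for expanding modes that violate the norm condition.
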